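# Collective and neuron-by-neuron specialisation in extensive-width shallow networks with vanishing second Hermite coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a two-layer teacher of width proportional to the input dimension $d$, observed through $n\approx\alpha d^2$ Gaussian inputs with noisy labels. Its inner weights are spherical or binary, its read-outs are known, and its activation is smooth with vanishing second Hermite coefficient, as is $\tanh$. We ask whether specialisation costs a time exponential in the size $d$ of one neuron or in the size $d^2$ of the network. We prove that there is a sharp *nucleation threshold* $\alpha_{\rm nuc}$, set by the glass transition of a mixed $p$-spin model. Above it, a search adding one neuron at a time beats every linear predictor in time $e^{O(d)}$. Below it, every square-loss Gibbs student obeying a regularity condition faces a free entropy barrier of order $d^2$, at any fixed temperature and even with $o(d^2)$ bits of advice. Local Markov chains started from the unspecialised equilibrium then need time $e^{\Omega(d^2)}$. If the largest read-out modulus has positive probability, $\alpha_{\rm nuc}$ lies strictly above the Bayes-optimal transition, so there is a phase in which these students can specialise only collectively.

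## 1. Introduction

A wide network trained near its interpolation threshold can generalise in two ways. It can fit the low-degree part of the target and treat the rest as noise, or it can *specialise*, aligning its neurons with those of the target. Barbier et al. (2025a) predicted with the replica method that a Bayesian student passes from the first strategy to the second through a discontinuous transition, at a sample rate $n/d^2=\alpha_{\rm sp}$. They also timed ADAM and Hamiltonian Monte Carlo. For constant and Rademacher read-outs, the times to specialise were compatible with $e^{cd}$; see also Barbier et al. (2025b).

These two findings are in tension. The free entropy is of order $d^2$, so a first-order transition should produce barriers of order $d^2$ and times $e^{cd^2}$. A time $e^{cd}$ only allows the exhaustive exploration of a bounded number of neurons at once. We therefore ask: *when can specialisation start from a single neuron, and when must a finite fraction of the network specialise together?*

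**Our contributions and related works.** For smooth activations with second Hermite coefficient $\mu_2=0$, we find a sharp threshold $\alpha_{\rm nuc}$.

**(i)** Below it, a whole interval of teacher-student overlaps is suppressed by a factor $e^{-cd^2}$. The interval is explicit, and is the same for all regular students (Section 2), whatever their prior, width and temperature.

**(ii)** Above it, no such common interval exists. A neuron-by-neuron search lowers the generalisation error by a constant in time $e^{O(d)}$.

**(iii)** For constant or Rademacher read-outs, among others, $\alpha_{\rm sp}<\alpha_{\rm nuc}$ at every positive noise level.

The closest work is Nguyen and Barbier (2026). They derive heuristically, for $\mu_2=0$, a self-consistent condition for a feature to be statistically learnable. Inserting the unspecialised error in their condition gives the spherical value of $\alpha_{\rm nuc}$. What is new here, to our knowledge, is that this value separates two scales of difficulty *inside* the learnable phase, together with the proof. Defilippis et al. (2026) and Zhou et al. (2026) study specialisation by message passing and by gradient dynamics. The gap in (iii) is analogous to that between one-at-a-time and joint decoding of sparse superposition codes (Joseph and Barron, 2014). Retrieving factors one by one is also the idea of decimation (Camilli and Mézard, 2023).

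On the technical side, the passage from a barrier to an escape time is standard (Ben Arous et al., 2020). Bandeira et al. (2022) obtain barriers in Gaussian additive models from an annealed criterion. To reach the sharp constant we use quiet planting instead (Krzakala and Zdeborová, 2009). Chen (2019) and Chen et al. (2021) identified the detection threshold of a spiked $p$-tensor with the $p$-spin transition, the latter for up to $o(d^{(p-2)/4})$ spikes. We handle $\Theta(d)$ spikes by replacing total variation with a transport distance. Our Gaussian equivalence step is a Lindeberg argument in the manner of Montanari and Saeed (2022). No replica prediction enters the proofs.

## 2. Teacher-student setting

The rows $w_1^0,\dots,w_k^0$ of the teacher matrix $W^0$ are i.i.d. from $P$, the uniform law on either the unit sphere of $\mathbb R^d$ or $\{\pm d^{-1/2}\}^d$. The data are
$$y_\mu=\frac1{\sqrt k}\sum_{i\le k}v_i\,\sigma(w_i^0\cdot x_\mu)+\sqrt\Delta\,z_\mu,\qquad \mu\le n,$$
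with independent standard Gaussian $x_\mu\in\mathbb R^d$ and $z_\mu\in\mathbb R$, and $\Delta>0$. We let $d\to\infty$ with $k/d\to\gamma>0$ and $n/d^2\to\alpha>0$.

The read-outs are known to the learner. They form a fixed typical i.i.d. sequence from a law with $\mathbb Ev^2=1$ and $\mathbb Ev^4<\infty$, so that $\max_{i\le k}|v_i|=o(k^{1/4})$. We set $v_*=\operatorname{ess\,sup}|v|\le\infty$.

The activation $\sigma=\sum_{\ell\ge1}\mu_\ell\mathrm{He}_\ell/\ell!$ is centred and $C^2$, with $\sigma''$ polynomially bounded. **Unless stated otherwise, $\mu_2=0$.** Let
$$\tau=\sum_{\ell\ge3}\frac{\mu_\ell}{\ell!}\mathrm{He}_\ell,\qquad g(q)=\sum_{\ell\ge3}\frac{\mu_\ell^2}{\ell!}q^\ell,\qquad G=g(1),\qquad V=\Delta+G,$$
and assume $G>0$. Write $\tau_w(x)=\tau(w\cdot x)$, $\phi_W=k^{-1/2}\sum_iv_i\tau_{w_i}$ and $\phi=\phi_{W^0}$. Then $y=a^0\cdot x+\phi(x)+\sqrt\Delta z$ for a vector $a^0$ with $|a^0|\to|\mu_1|$ in probability.

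Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathcal N(0,I_d))$. For unit vectors, $\langle\tau_w,\tau_{w'}\rangle=g(w\cdot w')$, and $|g(q)|\le G|q|^3$. Bounding the Gram matrix by its absolute row sums gives
$$\Big\|\sum_ic_i\tau_{w_i}\Big\|^2\le G\|W\|_{\rm op}^2|c|^2,\qquad \sum_i\langle f,\tau_{w_i}\rangle^2\le G\|W\|_{\rm op}^2\|f\|^2. \tag{1}$$
Distinct teacher rows have overlaps $O(\sqrt{\ln d/d})$ with high probability. Hence, for a large constant $C_0$ and some $\eta_d\to0$, the set
$$\mathcal W=\big\{W:\ \|W\|_{\rm op}\le C_0,\ \big|\|\phi_W\|^2-G\big|\le\eta_d\big\}$$
has probability tending to one. The best linear predictor thus has mean-square generalisation error $V+o(1)$. With $\varepsilon^{\rm opt}$ the Bayes-optimal error, we define
$$\alpha_{\rm sp}=\inf\{\alpha:\ \limsup\varepsilon^{\rm opt}<V\}.$$

**Regular students.** A class of centred $C^2$ functions, depending on $d$, is *regular* if
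$$\sup_f\mathbb E|\nabla f(x)|^4=O(1),\qquad \sup_f\mathbb E\|\nabla^2f(x)\|_{\rm op}^4\to0 .$$
Networks $\sum_ic_i\sigma(w_i\cdot x)$ with unit rows, $\|W\|_{\rm op}=O(1)$, $|c|=O(1)$ and $\max|c_i|\to0$ form such a class. Indeed, the two expectations are $O(|c|^4)$ and $O(\sum c_i^4)$.

A *regular student* consists of a fixed temperature $T>0$ and a prior $\pi$ on a regular class. We allow *advice*: $\pi$ may be selected, as any function of the teacher, from a fixed list $(\pi_b)_{b\in\mathcal B}$ of priors on that class with $\ln|\mathcal B|=o(d^2)$. The student's Gibbs measure and overlap are
$$\mathcal G(df)\propto e^{-\sum_\mu(y_\mu-f(x_\mu))^2/2T}\,\pi(df),\qquad R(f)=\langle f,\phi\rangle .$$
The Bayes posterior restricted to $\|W\|_{\rm op}\le C_0$ is an example. The error of $f$ is at least $V-2R(f)-o(1)$, so beating linear regression requires a positive overlap.

*Notations:* "w.h.p." means with probability tending to one, and $o_\eta(1)$ vanishes with $\eta$ uniformly in $d$. A *white noise* $\Xi$ has i.i.d. standard Gaussian coordinates in an orthonormal basis of $L^2$. It defines a process $\Xi(f)$ with covariance $\langle f,f'\rangle$, and $(h+\Xi)(f)=\langle h,f\rangle+\Xi(f)$ for $h\in L^2$.

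## 3. Results: nucleation threshold and collective phase

**Nucleation threshold.** Define
$$L_\lambda(Y)=\int e^{\sqrt{\lambda d}\,Y(\tau_w)-\lambda dG/2}\,dP(w),\qquad \lambda_c=\sup\Big\{\lambda:\ \lim_{d}\tfrac1d\mathbb E\ln L_\lambda(\Xi)=0\Big\}.$$
Here $L_\lambda(\Xi)$ is the partition function, divided by its mean, of the mixed $p$-spin model with mixture $\lambda g$. The constant $\lambda_c\in(0,\infty)$ marks its glass transition.

The limit exists (Chen, 2013; Panchenko, 2014). On the sphere it vanishes exactly when $\lambda g(q)+q+\ln(1-q)\le0$ on $[0,1)$ (Talagrand, 2006, Prop. 2.1). Both facts extend from polynomial mixtures to ours, since truncating $g$ raises $\frac1d\mathbb E\ln L_\lambda$ by an amount between $0$ and $\lambda$ times the neglected tail. We set
$$\boxed{\ \alpha_{\rm nuc}=\gamma\,\lambda_c\,V/v_*^2\ }\tag{2}$$
which is zero for unbounded read-outs.

**Theorem 3.1 (A barrier common to all regular students).** *Let $\alpha<\alpha_{\rm nuc}$, and set*
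$$\kappa=\min\Big\{2,\sqrt{\alpha_{\rm nuc}/\alpha}\Big\},\qquad R_c=\frac{2(\kappa-1)}{\kappa^2}V,\qquad t(R)=\sqrt{V-2R}+\frac{\kappa R}{\sqrt V}.$$
*Take any regular student and any $B>|\mu_1|+\limsup_d\sup_f\|f\|$. For all $0<R_1<R_2<R_c$ and $\epsilon>0$, w.h.p.*
$$\frac1n\ln\frac{\mathcal G(R_1\le R\le R_2)}{\mathcal G(|R|\le\epsilon)}\le-\min_{R\in[R_1,R_2]}\frac{t(R)^2-V}{2(B^2+T)}+\epsilon .$$

The minimum is positive, because $t$ is strictly concave and $t(0)=t(R_c)=\sqrt V$.

**Corollary 3.2 (Escape time and minimal width).** *Let $\alpha<\alpha_{\rm nuc}$.*

*(a) For each regular student and $0<R_1<R_2<R_c$, there is $c>0$ such that w.h.p. the following holds. Consider any Markov chain that preserves $\mathcal G$, changes $R$ by at most $R_2-R_1$ per step, and starts from $\mathcal G(\,\cdot\mid R<R_1)$. With probability at least $1-e^{-cd^2}$, it stays in $\{R<R_1\}$ for $e^{cd^2}$ steps.*

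*(b) For each $K$ there is $\rho>0$ with the following property. If a regular student is supported on networks $m^{-1/2}\sum_{i\le m}c_i\sigma(w_i\cdot x)$ with unit rows, $|c_i|\le K$ and $m\le\rho k$, then its Gibbs samples have error at least $V-o(1)$ w.h.p.*

**Theorem 3.3 (Neuron-by-neuron specialisation).** *Let $\alpha>\alpha_{\rm nuc}$.*

*(a) There are $c>0$ and a randomised algorithm, using $e^{O(d)}$ arithmetic operations and evaluations of $\sigma$, that outputs a network $\psi$ with activation $\tau$ and at most $k$ neurons such that $\|\phi-\psi\|^2\le G-c$ w.h.p. Together with a linear fit, it has error at most $V-c+o(1)$.*

*(b) For every $R_2>0$, there are $R_1\in(0,R_2)$ and a regular student with $\mathcal G(R_1\le R\le R_2)\to1$ in probability.*

*The bound on $\|\phi-\psi\|$ in (a) also holds for $\mu_2\ne0$, provided $V$ is replaced in (2) by $V+\frac12\mu_2^2(1+\gamma(\mathbb Ev)^2)$. In that case we do not claim that the condition is sharp.*

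Part (b) shows that the threshold in Theorem 3.1 cannot be raised.

**Collective phase.** The barrier persists where learning is already possible.

**Theorem 3.4 (Separation of the thresholds).** *If $\mathbb P(|v|=v_*)>0$, then $\alpha_{\rm sp}<\alpha_{\rm nuc}$. For binary inner weights and any bounded read-outs, $\alpha_{\rm sp}\le2\gamma\ln2/\ln(V/\Delta)$, so $\alpha_{\rm nuc}/\alpha_{\rm sp}\to\infty$ as $\Delta\to0$.*

## 4. Consequences for the phase diagram

The origin of the gap is clearest for spherical weights and $|v|=1$. Compare (2) with the replica prediction of Barbier et al. (2025a) for Gaussian weights, rewritten for $\mu_2=0$:
$$\alpha_{\rm nuc}=\gamma\inf_{0<q<1}\frac{-q-\ln(1-q)}{g(q)/V},\qquad \alpha_{\rm sp}^{\rm replica}=\gamma\inf_{0<q<1}\frac{-q-\ln(1-q)}{-\ln(1-g(q)/V)} .$$
The numerator is the entropic cost of overlap $q$. The logarithm in the second denominator records that specialised neurons remove noise for one another. A lone neuron gets only its linearisation. For $\sigma\propto\mathrm{He}_3$ and $\Delta\to0$, the two expressions tend to about $1.456\gamma$ and to $\gamma$.

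Between $\alpha_{\rm sp}$ and $\alpha_{\rm nuc}$, exhaustive search over a few neurons does not rescue the dynamics. By (1), changing a small enough fraction of the rows of the restricted Bayes student moves $R$ by little. Corollary 3.2(a) therefore covers block samplers that resample all those rows exactly at each step. Handing the student $o(k)$ binary teacher neurons does not help either, since they fit in the advice.

For Gaussian read-outs, $\alpha_{\rm nuc}=0$ and the collective phase is empty. This fits the observation of Barbier et al. (2025a) that such targets seem easier. Theorem 3.3(a) then applies at every $\alpha>0$, even when $\mu_2\neq0$. As $\psi$ is orthogonal to polynomials of degree at most two, adding it lowers by a constant the error of any quadratic predictor, including GAMP-RIE.

## 5. Evaluation of the barrier by a coupling with pure noise

A student with overlap $R$ effectively fits random labels of amplitude $\sqrt{V-2R}$ instead of $\sqrt V$. We show that the constraint of having this overlap costs at least as much as raising the amplitude by $\kappa R/\sqrt V$.

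Let $D_d(\lambda)$ be the Kullback–Leibler divergence from white noise of the law of $\sqrt{\lambda d}\,\tau_w+\Xi$, with $w\sim P$. The next lemma is proved in Appendix B.

**Lemma 5.1.** *$D_d$ is non-decreasing. If $\lambda<\lambda_c$, then $D_d(\lambda)\to0$. There is $c_0>0$ such that $\liminf D_d(\lambda)/d\ge c_0(\lambda-\lambda_c)$ for all $\lambda>\lambda_c$.*

Since $D_d$ itself vanishes, and not only $D_d/d$, the whole teacher can be hidden one neuron at a time.

**Lemma 5.2.** *Suppose $r/(kd)\to\lambda$ with $\lambda v_*^2<\lambda_c$. One can couple the teacher with white noises $\Xi,\Xi'$ so that $\Xi$ is independent of the teacher and*
$$\sqrt r\,\phi+\Xi=\Xi'+\delta,\qquad \mathbb E\|\delta\|=o(d).\tag{3}$$

*Proof.* By Talagrand (1996), a law at divergence $D$ from white noise can be coupled with white noise at mean-square distance at most $2D$. Let $s_i=\sqrt{r/k}\,v_i\tau_{w_i^0}$, fix $\lambda'\in(\lambda v_*^2,\lambda_c)$, and set $\Xi^{(0)}=\Xi$.

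Suppose $\Xi^{(i-1)}$ is a white noise independent of $(s_i,\dots,s_k)$. Then $s_i+\Xi^{(i-1)}$ has divergence at most $D_d(\lambda')$. Using fresh randomness, transport it to a white noise $\Xi^{(i)}$, which is independent of the later spikes. Take $\Xi'=\Xi^{(k)}$. Summing the displacements gives $\mathbb E\|\delta\|\le k\sqrt{2D_d(\lambda')}=o(d)$. ∎

Next we quantify the cost of larger labels. For a probability measure $\nu$ on $\{\|f\|\le B\}$, define
$$S_A(t,\Xi)=\Big(-\frac{2T}n\ln\int_Ae^{-n\,e(f)^2/2T}\,d\nu(f)\Big)^{1/2},\qquad e(f)=t-\frac{\Xi(f)}{\sqrt n}.$$
We omit $A$ when it is the whole space, and write $\bar S(t)=\mathbb ES(t,\Xi)$. By Jensen's inequality, $\bar S(t)^2\le t^2+B^2/n$.

**Lemma 5.3.** *Uniformly in $\nu$:*

*(a) Changing $e$ by at most $s$ on $A$ changes $S_A$ by at most $s$. In particular, $\mathbb P(|S(t,\Xi)-\bar S(t)|>s)\le2e^{-ns^2/2B^2}$.*

*(b) For $0<t_1<t_2$, we have $\bar S(t_2)^2\ge\bar S(t_1)^2+\frac{T}{B^2+T}(t_2^2-t_1^2)-o(1)$.*

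*Proof.* (a) For $\epsilon>0$, use $(|e|+s)^2\le(1+\epsilon)e^2+(1+1/\epsilon)s^2$ and $\int_AX^{1+\epsilon}d\nu\ge(\int_AX\,d\nu)^{1+\epsilon}$. The new value of $S_A^2$ is then at most $(1+\epsilon)S_A^2+(1+1/\epsilon)s^2$, whose infimum over $\epsilon$ is $(S_A+s)^2$. Thus $S$ is $B/\sqrt n$-Lipschitz in $\Xi$, and Gaussian concentration applies.

(b) Let $\Xi_1,\Xi_2$ be white noises with correlation $\varrho=t_1/t_2$. Put $X_j=\Xi_j(f)/\sqrt n$ and $E=\{f:|X_1-\varrho X_2|\le n^{-1/4}\}$. Since $\Xi_1-\varrho\Xi_2$ is independent of $\Xi_2$, Markov's inequality shows that w.h.p. $E$ carries at least half of $\int e^{-n(t_2-X_2)^2/2T}d\nu$.

Now condition on $\Xi_1$. Then $X_2-\varrho X_1$ is a centred Gaussian of variance at most $(1-\varrho^2)B^2/n$. On $E$,
$$t_2-X_2=\frac{t_1-X_1}\varrho+o(1),\qquad X_2-\varrho X_1=\frac{1-\varrho^2}\varrho X_1+o(1).$$
Fix $0<\epsilon<1-\varrho^2$ and let $c=(1-\varrho^2-\epsilon)/\varrho^2$. The Gaussian tail bound and $(x+o(1))^2\ge(1-\epsilon)x^2-o(1)$ give
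$$\begin{aligned}-\frac2n\ln\mathbb E\big[\mathbf 1_Ee^{-n(t_2-X_2)^2/2T}\,\big|\,\Xi_1\big]&\ge\frac{1-\epsilon}{\varrho^2}\Big[\frac{(t_1-X_1)^2}T+\frac{(1-\varrho^2)X_1^2}{B^2}\Big]-o(1)\\&\ge\frac{(t_1-X_1)^2}T+\frac{c\,t_1^2}{B^2+T}-o(1).\end{aligned}$$
The last step uses $(t_1-X)^2/T+X^2/B^2\ge t_1^2/(B^2+T)$. Integrate over $\nu$ and apply Markov's inequality: w.h.p.
$$S(t_2,\Xi_2)^2\ge S(t_1,\Xi_1)^2+\frac{Tc\,t_1^2}{B^2+T}-o(1).$$
Part (a) transfers this to $\bar S$. Finally, $ct_1^2\to t_2^2-t_1^2$ as $\epsilon\to0$. ∎

**Proof of Theorem 3.1.**

*Removing the linear part.* Append to the advice a rounding $\hat a$ of $a^0$ to precision $1/d$, which costs $O(d\ln d)$ bits. Subtract $\hat a\cdot x$ from the labels and from every $f$. This preserves $R$, the residuals and regularity, and we may now assume $\|f\|\le B$. The residuals $y-f(x)$ and $y-f'(x)$ have covariance
$$V-R(f)-R(f')+\langle f,f'\rangle+o(1).$$

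*Reduction to random labels.* Fix $\eta\le\epsilon$ and $R\in\{0\}\cup[R_1,R_2]$. Let $Z(A_R)$ be the unnormalised Gibbs mass of $A_R=\{f:|R(f)-R|\le\eta\}$, and put $s_R=\sqrt{V-2R}$. On $A_R$ the covariance above is within $2\eta+o(1)$ of that of $s_R\xi_\mu-\Xi_\mu(f)$, where $\xi\sim\mathcal N(0,I_n)$ and the white noises $\Xi_\mu$ are independent. By Lemma A.1 we may use this Gaussian process instead.

Rotate the sample index so that $\xi$ points along the first axis. For each $b$, write
$$e^{-\sum_{\mu\ge2}\Xi_\mu(f)^2/2T}\,\pi_b(df)=N_b\,\nu_b(df),$$
with $\nu_b$ a probability measure. Since $|\xi|/\sqrt n\to1$, Lemma 5.3(a) gives, w.h.p.,
$$\frac1n\ln Z(A_R)=\frac1n\ln N_b-\frac1{2T}\big(S_{A_R}(s_R,\Xi_1)+o(1)\big)^2+o_\eta(1).\tag{4}$$
Here $b$ is the actual advice and $S$ is built from $\nu_b$. Both the true and the Gaussian free entropies concentrate given the teacher. So in (4) we may choose, separately for each $R$, any white noise $\Xi_1$ independent of the teacher and of $(\Xi_\mu)_{\mu\ge2}$.

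*A slice with $R>0$.* Fix $\kappa'<\kappa$ close to $\kappa$, and let $t'(R)$ be $t(R)$ with $\kappa'$ in place of $\kappa$. By (2), Lemma 5.2 applies to $r=\kappa'^2n/V$. Construct (3) independently of $(\Xi_\mu)_{\mu\ge2}$ and take $\Xi_1=\Xi$. W.h.p., uniformly on $A_R$,
$$s_R-\frac{\Xi(f)}{\sqrt n}=t'(R)-\frac{\Xi'(f)}{\sqrt n}+O(\eta).$$
Apply Lemma 5.3(a) and then drop the constraint:
$$S_{A_R}(s_R,\Xi)\ge S(t'(R),\Xi')-O(\eta)\ge\bar S(t'(R))-O(\eta).$$
The actual advice may be correlated with $\Xi'$. However, $\Xi'$ is independent of the family $(\nu_b)$, so the last inequality holds for all $e^{o(d^2)}$ values of $b$ at once by a union bound.

*The slice $R=0$.* Take for $\Xi_1$ a fresh white noise $\tilde\Xi$. For each $b$, sample $f_b$ from the law proportional to $e^{-(\sqrt{nV}-\tilde\Xi(f))^2/2T}\nu_b(df)$. These samples are independent of $(W^0,\Xi,\Xi')$. By (3) and the Gaussian maximal inequality,
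$$\sqrt r\,\mathbb E\max_b|R(f_b)|\le2B\sqrt{2\ln(2|\mathcal B|)}+B\,\mathbb E\|\delta\|=o(d).$$
Hence $A_0$ carries at least half of that law w.h.p., and $S_{A_0}(\sqrt V,\tilde\Xi)=\bar S(\sqrt V)+o(1)$.

*Comparison.* The term $\ln N_b$ cancels between the two slices. Lemma 5.3(b) gives, w.h.p.,
$$\frac1n\ln\frac{Z(A_R)}{Z(A_0)}\le-\frac{t'(R)^2-V}{2(B^2+T)}+o_\eta(1).$$
Take $\eta$ and $\kappa-\kappa'$ small, and cover $[R_1,R_2]$ with finitely many slices. ∎

**Proof of Corollary 3.2.** (a) By invariance, the law of the chain at any time is at most $\mathcal G/\mathcal G(R<R_1)$. To leave, the chain must visit $\{R_1\le R\le R_2\}$. Apply Theorem 3.1 with small $\epsilon$ and a union bound over times.

(b) On $\{W^0\in\mathcal W\}$, every unit $w$ satisfies $|\langle\phi,\tau_w\rangle|\le v_*GC_0^2/\sqrt k$. Thus $|R(f)|\le Kv_*GC_0^2\sqrt\rho<R_c/2$ for small $\rho$. Theorem 3.1 then gives $\mathcal G(R\ge R_1)\to0$ for every $R_1>0$. ∎

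## 6. Conclusion and perspectives

For $\mu_2=0$, the onset of specialisation involves two thresholds. The first marks when the data contain the teacher's features. The second marks when those features can be extracted one at a time. In between, every regular student must cross a barrier of the order of the number of parameters.

Several questions remain open. Our escape bound starts from the unspecialised equilibrium, not from an arbitrary initialisation. It is not a lower bound for all algorithms, and quenched barriers can be bypassed in other models (Tsirkas et al., 2026). Above $\alpha_{\rm nuc}$ we obtain a constant gain, and we do not know whether time $e^{O(d)}$ suffices to reach the Bayes-optimal error. Finally, the timing experiments of Barbier et al. (2025a) use $\mu_2\ne0$. There the learnt quadratic part changes the effective prior of each neuron, and the sharp threshold is unknown.

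## Appendix A. Gaussian equivalence

**Lemma A.1.** *Let the functions $h_f(x,z)$ belong to a regular class, and let $U_f(x,z)\ge0$ satisfy $\sup_f\mathbb EU_f^2\to0$. Let $h'_f$ be a centred Gaussian process whose covariance is uniformly within $\eta+o(1)$ of that of $h_f$. With i.i.d. copies indexed by $\mu$, the quantities*
$$\frac1n\ln\int e^{-\sum_\mu(h_{f,\mu}^2/2T+U_{f,\mu})}d\pi(f),\qquad \frac1n\ln\int e^{-\sum_\mu h'^{\,2}_{f,\mu}/2T}d\pi(f)$$
*have variances $O(1/n)$, and their means differ by $o_\eta(1)+o(1)$, uniformly over probability measures $\pi$.*

*Proof.* Theorem 2.2 of Chatterjee (2009) bounds the total variation distance between a function $h$ of a standard Gaussian vector and the Gaussian with the same mean and variance by
$$2\sqrt5\,(\mathbb E|\nabla h|^4)^{1/4}(\mathbb E\|\nabla^2h\|_{\rm op}^4)^{1/4}/\operatorname{Var}h .$$
Apply it to linear combinations, those of vanishing variance being trivial. Along any sequence of $p$-tuples whose covariance converges, $(h_{f_1},\dots,h_{f_p})$ then converges to the Gaussian vector with that covariance. Also $\sup_f\mathbb Eh_f^4=O(1)$, by the Gaussian $L^4$ Poincaré inequality.

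Replace the samples one at a time. If $\nu$ is the Gibbs measure of the other samples, the remaining sample contributes $\ln X$ or $\ln X'$, where
$$X=\int e^{-h_f^2/2T-U_f}d\nu,\qquad X'=\int e^{-h_f'^{\,2}/2T}d\nu .$$
Both lie in $(0,1]$. By the previous paragraph and compactness, their $p$-th moments differ by $o_\eta(1)+o(1)$ for each fixed $p$, uniformly in $\nu$.

Jensen's inequality gives $\mathbb E\ln^2X\le C$, and likewise for $X'$. Replacing $\ln$ by $\max(\ln,-M)$ therefore costs at most $C/M$. The latter function is a uniform limit of polynomials on $[0,1]$. Hence $|\mathbb E\ln X-\mathbb E\ln X'|=o_\eta(1)+o(1)$, and we sum over the samples. The variance bound follows from $\mathbb E\ln^2X\le C$ and the Efron–Stein inequality. ∎

We always apply the lemma conditionally on the teacher. It covers integrals over subsets, by normalising the restriction of $\pi$.

## Appendix B. One neuron in white noise

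We use the I-MMSE relation (Guo et al., 2005) in the following form. For a bounded random $s\in L^2$ and $Y=\sqrt r\,s+\Xi$, the divergence of $Y$ from white noise equals $\frac r2\mathbb E\|s\|^2-I(s;Y)$. It is convex in $r$, with derivative $\frac12\mathbb E\langle s,s'\rangle\ge0$, where $s'$ is a posterior sample.

**Proof of Lemma 5.1.** Let $\mathbb P_\lambda$ be the law of $\sqrt{\lambda d}\,\tau_{w^0}+\Xi$, so that $d\mathbb P_\lambda/d\mathbb P_0=L_\lambda$. With $w$ a posterior sample and $\omega=w\cdot w^0$, we have $D_d'(\lambda)=\frac d2\mathbb Eg(\omega)$, which is non-negative and non-decreasing.

*Order $d$.* The function $\ln L_\lambda$ is $\sqrt{\lambda dG}$-Lipschitz. By symmetry, its law given $w^0$ does not depend on $w^0$. It is therefore sub-Gaussian with variance proxy $\lambda dG$ under every $\mathbb P_{\lambda'}$. By the entropy inequality, passing from $\mathbb P_{\lambda'}$ to another law $\mathbb P$ changes its mean by at most
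$$\sqrt{2\lambda dG\,\mathrm{KL}(\mathbb P\,\|\,\mathbb P_{\lambda'})}.\tag{5}$$
Let $\tilde D_d=-\mathbb E_0\ln L_\lambda=\mathrm{KL}(\mathbb P_0\|\mathbb P_\lambda)$. Using (5) in both directions gives
$$(D_d+\tilde D_d)^2\le2\lambda dG\min(D_d,\tilde D_d).$$
Since $\tilde D_d/d$ converges and $D_d$ is monotone, $D_d=o(d)$ below $\lambda_c$ and $\liminf D_d/d>0$ above it.

*Small overlaps.* Let $\Omega=\{w:\lambda g(\omega)\le\omega^2/4\}$. Outside $\Omega$ we have $|\omega|>1/(4\lambda G)$, hence $g(\omega)>g_0(\lambda):=1/(64\lambda^3G^2)$. Write $L_\lambda[A]$ for the part of the integral $L_\lambda$ over $A$. Under the prior, $\sqrt d\,\omega$ is 1-sub-Gaussian, so
$$\mathbb E_\lambda L_\lambda[\Omega\cap\{|\omega|\ge t\}]\le\int_{|\omega|\ge t}e^{d\omega^2/4}dP\le2e^{-dt^2/8}.\tag{6}$$

*Above $\lambda_c$.* By concentration, $L_\lambda$ is exponentially large w.h.p. under $\mathbb P_\lambda$. By (6) with $t=0$, the posterior mass of $\Omega$ vanishes, so $\liminf D_d'(\lambda)/d\ge g_0(\lambda)/2$. Monotonicity of $D_d'$ gives the lower bound $c_0=g_0(\lambda_c+1)/2$ for all $\lambda>\lambda_c$. Integrate, using Fatou's lemma.

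*Below $\lambda_c$.* Fix $\lambda'\in(\lambda,\lambda_c)$. By (5), $\mathbb E_{\lambda'}\ln L_\lambda\le\mathbb E_0\ln L_\lambda+o(d)\le o(d)$. On the other hand,
$$L_\lambda\big(\sqrt{\lambda'd}\,\tau_{w^0}+\Xi\big)\ge e^{(\sqrt{\lambda\lambda'}-\lambda)g_0(\lambda)d}\;L_\lambda[\Omega^c]\big(\sqrt{\lambda d}\,\tau_{w^0}+\Xi\big).$$
Concentration of the logarithm of the left side shows that, for some $c>0$, $L_\lambda[\Omega^c]\le e^{-cd}$ with $\mathbb P_\lambda$-probability at least $1-e^{-cd}$.

Also $\mathbb P_\lambda(L_\lambda\le d^{-2})\le d^{-2}$, as $L_\lambda$ is the likelihood ratio. Together with (6), this gives $\mathbb P(|\omega|\ge d^{-2/5})=O(d^{-2})$. Since $|g(\omega)|\le G|\omega|^3$, we conclude that $D_d(\lambda)\le\lambda D_d'(\lambda)=O(d^{-1/5})$. ∎

## Appendix C. Free entropy of a rescaled student

Set aside $\lceil d^{3/2}\rceil=o(n)$ samples and let $\hat a$ be their average of $y_\mu x_\mu$. Then $\mathbb E|\hat a-a^0|^2\to0$. From now on, $y$ denotes the corrected label $y-\hat a\cdot x$ and we condition on $\hat a$. A rounding of $a^0$ given as advice serves equally well.

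In Lemmas C.1 and C.2 and in Appendix D we allow $\mu_2\ne0$. There, $V$ denotes the limit in probability of the label variance, namely $\Delta+G+\frac12\mu_2^2(1+\gamma(\mathbb Ev)^2)$.

Let $P_{\mathcal W}$ be $P^{\otimes k}$ conditioned on $\mathcal W$. For statements that hold w.h.p. we may take $W^0\sim P_{\mathcal W}$. Let $\mathsf D(r)$ be the divergence of $Y=\sqrt r\phi+\Xi$ from white noise under this prior.

**Lemma C.1.** *If $r/(kd)\to\lambda$, then $\liminf\mathsf D(r)/(kd)\ge c_0\,\mathbb E(\lambda v^2-\lambda_c)_+$. If $\lambda v_*^2<\lambda_c$, then $\mathsf D(r)=o(d^2)$.*

*Proof.* Put $\lambda_i=rv_i^2/(kd)$. Under the product prior,
$$I(W^0;Y)\le\sum_iI\big(w_i^0;Y\mid(w_j^0)_{j\ne i}\big)=\sum_i\big(\lambda_idG/2-D_d(\lambda_i)\big).$$
Conditioning on $\mathcal W$ multiplies the information by at most $1/P^{\otimes k}(\mathcal W)$. Hence $\mathsf D(r)\ge\sum_iD_d(\lambda_i)-o(d^2)$, and Lemma 5.1 gives the first claim.

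For the second, the logarithm of the likelihood ratio $\mathsf L$ is $C\sqrt r$-Lipschitz. By (3), $\ln\mathsf L(Y)\le\mathsf L(\Xi')+C\sqrt r\|\delta\|$. The right side is non-negative with mean $o(d^2)$. Take the expectation given $W^0\in\mathcal W$. ∎

For $\theta\in(0,1]$, set
$$u=\frac{\theta G}V<1,\qquad T=\theta V(1-u),\qquad f_\theta=-\frac1{2\theta}+\frac12\ln(1-u).$$
Let $Q=\langle\phi_W,\phi\rangle$ and
$$Z_\theta(A)=\int_Ae^{-\sum_\mu(y_\mu-\theta\phi_W(x_\mu))^2/2T}dP_{\mathcal W}(W),\qquad Z_\theta=Z_\theta(\mathcal W).$$

**Lemma C.2.** *Let $r=n/V$. W.h.p.,*
$$\frac1n\ln Z_\theta(Q\le\epsilon)\le f_\theta+o_\epsilon(1),\tag{7}$$
$$\frac1n\ln Z_\theta\ge f_\theta+\frac{\mathsf D(r)}n+\frac{\theta\,\big(4\mathsf D'(r)^2-\theta G^2\big)}{2V^2(1-u)}-o(1).\tag{8}$$

*Proof.* By Lemma A.1, we may replace $\phi_W(x_\mu)$ by $\Xi_\mu(\phi_W)$ and $y_\mu$ by $\Xi_\mu(\phi)+\sqrt{V-G}\,z_\mu$. The labels have variance $V_d=V+o(1)$. Decompose $\Xi_\mu=y_\mu\phi/V_d+\Xi_\mu^\perp$. Given the teacher, $\Xi_\mu^\perp$ is independent of $y$, and $\Xi_\mu^\perp(\phi_W)$ has variance $G-Q^2/V+o(1)$.

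*Upper bound.* Put $q=Q/V$. Given $y$ with $|y|^2/n\to V$, the expected Boltzmann factor of $W$ has exponential rate
$$\frac12\ln\frac{1-u}{1-\theta q^2}-\frac{(1-\theta q)^2}{2\theta(1-\theta q^2)} .$$
This equals $f_\theta$ at $q=0$. It is at most $f_\theta$ for $q<0$, because $\ln s\le(s-1)/\theta$ for $s=1/(1-\theta q^2)\ge1$. Continuity and Markov's inequality give (7).

*Lower bound in expectation.* Rotate the sample index so that $y$ points along the first axis. The sum of squares becomes
$$\big(|y|-\theta Y_1(\phi_W)\big)^2+\theta^2\sum_{\mu\ge2}\Xi_\mu^\perp(\phi_W)^2,\qquad Y_1=|y|\phi/V_d+\Xi_1^\perp .$$
With an independent $\zeta\sim\mathcal N(0,1)$, the process $\Xi=\Xi_1^\perp+\zeta\phi/\sqrt{V_d}$ is a white noise independent of the teacher. Moreover, $Y=\sqrt r\phi+\Xi$ satisfies $\mathbb E\|Y_1-Y\|^2=o(n)$.

In the Gibbs variational principle, use as trial measure the posterior of $W^0$ given $Y$. Its mean divergence from the prior is $I(W^0;Y)=rG/2-\mathsf D(r)+o(n)$. For a sample $W$, the pair $(W,Y)$ has the law of $(W^0,Y)$. Hence $Y(\phi_W)/\sqrt n\to G/\sqrt V$ in $L^2$. Given the teacher, the rows $\mu\ge2$ are independent of $W$. Therefore
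$$\begin{aligned}\frac1n\mathbb E\ln Z_\theta&\ge-\frac{V(1-u)^2+\theta^2(G-\mathbb EQ^2/V)}{2T}-\frac G{2V}+\frac{\mathsf D(r)}n-o(1)\\&=-\frac1{2\theta}-\frac u2-\frac{u^2}{2(1-u)}+\frac{\theta\,\mathbb EQ^2}{2V^2(1-u)}+\frac{\mathsf D(r)}n-o(1).\end{aligned}$$
Now use $-u\ge\ln(1-u)$ and $\mathbb EQ^2\ge(\mathbb EQ)^2=4\mathsf D'(r)^2$.

*Concentration in the teacher.* In the Gaussian model, define for arbitrary $\phi\in L^2$
$$\Psi(\phi)=\tfrac1n\mathbb E[\ln Z_\theta\mid\phi]+\|\phi\|^2/2T .$$
Expanding the squares shows that $\Psi$ is convex. Jensen's inequality and $Z_\theta\le1$ give $|\Psi|\le C(1+\|\phi\|^2)$, so its subgradients have norm at most $C(1+\|\phi\|)$.

Under the product prior, replacing $w_i^0$ by an independent copy $w_i'$ lowers $\Psi$ by at most $k^{-1/2}v_i\langle\nabla\Psi(\phi),\tau_{w_i^0}-\tau_{w_i'}\rangle$. Apply the one-sided Efron–Stein inequality and (1), using that $\|W^0\|_{\rm op}$ has bounded moments. This gives $\operatorname{Var}\Psi\le C\max_iv_i^2/k\to0$. As $\Psi$ is bounded on $\mathcal W$, it also concentrates around its mean under $P_{\mathcal W}$. Lemma A.1 controls the remaining randomness, which proves (8). ∎

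**Proof of Theorem 3.3(b).** For $\alpha>\alpha_{\rm nuc}$, Lemma C.1 gives $\liminf\mathsf D(r)/n>0$. For every small $\theta$, the bound (8) thus exceeds (7) for some $\epsilon>0$. The regular student $\hat a\cdot x+\theta\phi_W$, with $\hat a$ as advice, then concentrates on $\theta\epsilon\le R\le2\theta G$. ∎

**Proof of Theorem 3.4.** It suffices to show that, for some $\theta$, $\frac1n\ln Z_\theta$ exceeds $f_\theta$ by a constant w.h.p. Indeed, (7) then shows that a Gibbs sample has $Q>\epsilon$ w.h.p. for some $\epsilon>0$. The predictor $\hat a\cdot x+(\epsilon/G)\phi_W$ has uniformly integrable error, whose mean is at most $V-\epsilon^2/G+o(1)$.

Suppose $p=\mathbb P(|v|=v_*)>0$ and take any $\alpha>\alpha_{\rm nuc}$. By convexity, $\mathsf D'(r)\ge(\mathsf D(r)-\mathsf D(r'))/(r-r')$ for $r'<r$. Let $\lim r'/(kd)$ increase to $\lambda_c/v_*^2$. Lemma C.1 yields
$$\liminf\mathsf D'(r)\ge q_0:=c_0\,p\,v_*^2 .$$
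With $\theta=\min(1,2q_0^2/G^2)$, (8) gives $\frac1n\ln Z_\theta\ge f_\theta+\theta q_0^2/V^2-o(1)$. Neither $\theta$ nor this margin depends on $\alpha$.

Deleting samples only increases $Z_\theta$. At a sample rate $\alpha'<\alpha$, the free entropy per sample is therefore at least $(\alpha/\alpha')(f_\theta+\theta q_0^2/V^2)-o(1)$. This exceeds $f_\theta$ by a constant when $\alpha'<\alpha_{\rm nuc}<\alpha$ are close enough. Hence $\alpha_{\rm sp}\le\alpha'<\alpha_{\rm nuc}$.

For binary weights take $\theta=1$, so that $T=\Delta$ and $f_1=-\frac12-\frac12\ln(V/\Delta)$. The term $W=W^0$ alone gives $\frac1n\ln Z_1\ge-\frac12-\frac\gamma\alpha\ln2-o(1)$, which proves the second claim. ∎

## Appendix D. The neuron-by-neuron search

We prove Theorem 3.3(a), keeping the notation of Appendix C. Fix a small $\theta$ and let $\beta=\theta/T=1/(V(1-u))$. A candidate neuron $w$ with read-out $v_i$ receives the positive score
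$$\Lambda_i(w)=\prod_\mu\big(1+X_{i\mu}+X_{i\mu}^4\big),\qquad X_{i\mu}=\frac{\beta v_i}{\sqrt k}\,y_\mu\,\tau(w\cdot x_\mu).$$

> **Algorithm** (constants $\epsilon,K,K',s>0$). Repeat the following until $N=\lceil\epsilon k\rceil$ pairs $(i_j,u_j)$ have been accepted.
>
> 1. Draw $w\sim P$, and draw $i$ uniformly among the indices with $|v_i|\le K$.
> 2. Reject unless $w\in A=\{w:\sum_j(w\cdot u_j)^2\le1\}$, the sum running over the neurons accepted so far.
> 3. Accept $(i,w)$ with probability $\min\{1,e^{-K'd}\Lambda_i(w)\}$.
>
> Output $\psi=s\,k^{-1/2}\sum_jv_{i_j}\tau_{u_j}$.

**Uncorrelated neurons have small total score.** Let
$$m_i(w)=n\,\mathbb EX_{i\mu}=\beta nv_i\langle\phi,\tau_w\rangle/\sqrt k .$$
All moments of $y$ are bounded, by the Gaussian $L^p$ Poincaré inequality. Hence $\mathbb E\Lambda_i(w)\le e^{m_i(w)+Cv_i^4}$. By Markov's inequality and a union bound, w.h.p.
$$\int\Lambda_ie^{-m_i}dP\le e^{o(d)}\qquad\text{for all }i.\tag{9}$$

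**The product of the scores is large.** We have $\ln(1+X+X^4)\ge X-X^2/2-C|X|^3$ on $\mathbb R$. For one sample and $W\in\mathcal W$, with $X_i$ evaluated at $w_i$, it follows that
$$\sum_i\ln(1+X_i+X_i^4)\ge\frac{y^2-(y-\theta\phi_W(x))^2}{2T}-\frac{\beta^2Gy^2}2-U_W,$$
where $U_W=\frac12|\sum_iX_i^2-\beta^2Gy^2|+C\sum_i|X_i|^3$.

The variable $k^{-1}\sum_iv_i^2\tau(w_i\cdot x)^2$ has mean $G+o(1)$ and bounded moments. By the Poincaré inequality, its variance is $O(k^{-2}\sum_iv_i^4)$. Hence $\sup_W\mathbb EU_W^2\to0$, and Lemma A.1 shows that $U_W$ does not affect the free entropy.

Also $V/2T-\beta^2GV/2+f_\theta=O(\theta)$. So, by (8) and Lemma C.1, for small $\theta$ there is $c>0$ such that w.h.p.
$$\int_{\mathcal W}\prod_i\Lambda_i(w_i)\,dP^{\otimes k}\ge e^{3cn}.\tag{10}$$

**A good neuron is always available.** Assume (9) and (10), and let $A$ be built from *any* set of at most $\epsilon k$ unit vectors. Put $H=\{w:|\langle\phi,\tau_w\rangle|\le K/\sqrt k\}$. Let $A_i=A\cap H$ if $|v_i|\le K$, and $A_i=\emptyset$ otherwise.

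For $W\in\mathcal W$, at most $C_0^2\epsilon k$ rows lie outside $A$. By (1), at most $Ck/K^2$ rows lie outside $H$. Thus $J=\{i:w_i\notin A_i\}$ has at most $C(\epsilon+K^{-2})k$ elements. By (1) and the Cauchy–Schwarz inequality,
$$\sum_{i\in J}m_i(w_i)\le Cn\Big(\frac1k\sum_{i\in J}v_i^2\Big)^{1/2}\le C'n\Big(\frac{|J|}k\Big)^{1/4}\le cn,$$
once $\epsilon$ is small and $K$ is large. Split (10) according to $J$, and use (9) for the rows in $J$:
$$e^{3cn}\le2^ke^{cn+o(n)}\max\Big\{1,\ \max_i\int_{A_i}\Lambda_i\,dP\Big\}^k .$$
Hence some $i$ satisfies $\int_{A_i}\Lambda_i\,dP\ge e^{cn/k}+1$.

For $|v_i|\le K$ and $w\in H$, we have $\mathbb E\Lambda_i(w)^2\le e^{2m_i(w)+O(d)}=e^{O(d)}$. Choose $K'$ so that w.h.p. $\int_H\Lambda_i^2dP\le M:=e^{K'd}$ for all these $i$. Since $\min(\Lambda,M)\ge\Lambda-\Lambda^2/M$, we obtain, simultaneously for all admissible $A$,
$$\sum_{i:|v_i|\le K}\int_A\min(\Lambda_i,M)\,dP\ge e^{cn/k}.\tag{11}$$

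**Running time and error.** By (11), each proposal is accepted with probability at least $1/(kM)$. The algorithm therefore stops w.h.p. within $k^3M=e^{O(d)}$ proposals, and we halt it otherwise.

By (9), the pairs with $m_i(w)\le cn/2k$ contribute at most $ke^{cn/2k+o(d)}$ to (11). This is an exponentially small fraction. So w.h.p. every accepted pair satisfies $v_{i_j}\langle\phi,\tau_{u_j}\rangle\ge c/(2\beta\sqrt k)$.

Step 2 ensures that $\sum_{j,j'}|g(u_j\cdot u_{j'})|\le3GN$. Therefore
$$\langle\psi,\phi\rangle\ge\frac{scN}{2\beta k},\qquad \|\psi\|^2\le\frac{3s^2K^2GN}k .$$
With $s=c/(6\beta K^2G)$, we conclude that
$$\|\phi-\psi\|^2\le G-\frac{\epsilon c^2}{12\beta^2K^2G}+o(1).$$
When $\mu_2=0$, the predictor $\hat a\cdot x+\psi$ has error $\Delta+|\hat a-a^0|^2+\|\phi-\psi\|^2$, which completes the proof. ∎
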